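# The Minimax Cost of Model Misspecification in Data-Driven Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-based decision rule fits a parametric distribution to data and returns the decision that is optimal for the fit. For convex Lipschitz costs with strongly convex expectations, Elmachtoub, Lam, Lan and Zhang (2025) bound the excess regret of integrated estimation-optimization (IEO) by $O(\sqrt{q/n})$, with $q$ parameters and $n$ observations. We determine how far any model-based rule can improve this bound at each level of misspecification. Suppose the best decision in the model has regret at most $\kappa$, and let $\bar\kappa=\kappa+1/n$. For $q\le n$, and up to a logarithm that we also determine, the minimax excess regret is
$$\sqrt{\bar\kappa/n}+\bar\kappa^{3/4}\sqrt{q/n}+\bar\kappa^{1/2}q/n .$$
IEO attains this rate when every realized cost is strongly convex. In general it pays an additional $(q/n)^2$, which a simple penalty removes. For well-specified models, again up to logarithms, the worst-case regret is $q/n$ for the best estimator that ignores the cost, $1/n+(q/n)^2$ for IEO, and $1/n+q/n^{3/2}$ for the best model-based rule. The asymptotic advantage of estimate-then-optimize is therefore reversed in the worst case.

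## 1 INTRODUCTION

Many data-driven decisions are obtained by fitting a distributional model and optimizing against the fit. Estimate-then-optimize (ETO) fits the model by maximum likelihood. Integrated estimation-optimization (IEO) chooses the parameter whose induced decision has the lowest empirical cost (Donti et al., 2017; Elmachtoub and Grigas, 2022). For a fixed regular problem and a growing sample, ETO is preferable when the model is correct and IEO is preferable when it is not (Elmachtoub et al., 2023). Hu et al. (2022) give a related comparison for linear costs, and Lan et al. (2025) study misspecification that vanishes with the sample size.

Elmachtoub, Lam, Lan and Zhang (2025), henceforth ELLZ, give two kinds of finite-sample results. Under convexity and Lipschitz conditions alone, their Theorem 1 bounds the regret of IEO by the best regret in the model plus $O(\sqrt{q/n})$. Under further regularity conditions, they obtain a $1/n$ rate and compare the regret tails of ETO and IEO. The first bound is uniform, but its error term does not improve as the model becomes more accurate. The second group of results reflects misspecification, but its constants depend on the instance. This leaves open what can be guaranteed uniformly at a given level of misspecification, and which method achieves it.

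We answer both questions with lower and upper bounds that match up to absolute constants. The main lower bound applies to every rule that acts through the model, even one that knows the cost and the misspecification level. It shows that the rate of ELLZ is optimal for badly misspecified models. For better models the optimal rate is smaller and contains the terms $\kappa^{3/4}\sqrt{q/n}$ and $q/n^{3/2}$. Even with a correct model, a uniform $1/n$ guarantee requires roughly $q^2$ observations.

Existing general bounds do not give these rates. Up to logarithms, localization (Bartlett et al., 2005) yields $\sqrt{\kappa q/n}+q/n$. When every realized cost is strongly convex, stability of approximate minimizers (Shalev-Shwartz et al., 2009; Klochkov and Zhivotovskiy, 2021) yields $\sqrt{\bar\kappa}$. At $\kappa=0$ and $q=\sqrt n$, both give $n^{-1/2}$, whereas the answer is $1/n$. Slow rates for selection from nonconvex classes are classical (Lee et al., 1998; Juditsky et al., 2008), and Rakhlin et al. (2017) study the role of approximation error for the square loss. The lower bounds of Shalev-Shwartz et al. (2009), Feldman (2016), and Burla and Livni (2026) concern particular procedures, chiefly empirical minimization over a convex set.

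Our main construction borrows Feldman's random penalties on nearly orthogonal directions. We place them at the distance from the optimum that the misspecification allows, and we realize the directions as the optimal decisions of a connected parametric family. Our upper bounds start from the decomposition of Carmon et al. (2024) of a convex loss into a linear part and a nonnegative remainder. We combine it with chaining that loses no logarithm, and with localization by convexity in the manner of van de Geer (2002).

## 2 SETUP AND PRELIMINARIES

Let $\Omega$ be an open convex set of decisions, of dimension at most $p$. We write $p=\infty$ when every finite dimension is allowed. For a bounded measurable cost $c(w,z)$ and a distribution $Q$, let $v(w,Q)=\mathbb E_Q\,c(w,z)$. Call $Q$ *admissible* if $v(\cdot,Q)$ is $\rho$-strongly convex and has a minimizer $w_Q\in\Omega$.

The data $z_1,\dots,z_n$ are i.i.d. from $P$. The model is $\{P_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^q$ open and bounded. It is *well-specified* if it contains $P$. We work under the conditions of Section 3 of ELLZ.

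**Assumption 1 (Cost).** Each $c(\cdot,z)$ is convex and $L$-Lipschitz. The distribution $P$ and all $P_\theta$ are admissible.

**Assumption 2 (Parametrization).** We have $d_{\rm TV}(P_\theta,P_{\theta'})\le D\|\theta-\theta'\|$ and $D\sup_{\theta\in\Theta}\|\theta\|\le\Lambda$, where $\Lambda\ge1$.

We call the cost *pointwise strongly convex* if each $c(\cdot,z)$ is $\rho$-strongly convex. ELLZ require strong convexity under all potential distributions, so this is the case in which those include the point masses.

We measure decisions in units of $L/\rho$ and costs in units of $L^2/\rho$. Thus $L=\rho=1$ from now on.

**Definition 1 (Regret and Misspecification).** Let $w^*=w_P$, $w_\theta=w_{P_\theta}$ and $R(w)=v(w,P)-v(w^*,P)$. The *misspecification level* is $\kappa_0=\inf_\theta R(w_\theta)$. The *excess regret* of $\hat\theta$ is $\mathcal E=R(w_{\hat\theta})-\kappa_0$.

ELLZ denote $\kappa_0$ by $\kappa_0^{\rm IEO}$. It always lies in $[0,1]$, by (2) below.

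### 2.1 Decision Rules

A *model-based rule* returns $w_{\hat\theta}$ for a measurable, possibly randomized, estimator $\hat\theta\in\Theta$. The estimator may depend on the model and the cost. The rule is *cost-blind* if $\hat\theta$ does not depend on the cost. ETO is cost-blind.

IEO minimizes $\hat v(w_\theta)$ over $\theta$, where $\hat v(w)=n^{-1}\sum_i c(w,z_i)$. Our upper bounds allow an optimization error of $1/n$, so the minimum need not be attained.

**Notation.** The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the positive constants $C,C_0,C_1,C_*,c_0$ involve no problem parameters. For $0<r\le1$, define
$$\eta(r)=\min\Big\{1,\ \frac pn,\ \frac qn\log\frac{e\Lambda}{r}\Big\}.$$
This is the effective dimension of the model at resolution $r$, divided by $n$. Let $\gamma\in[1/n,1]$ be the unique solution of $\eta(\gamma)=\gamma$. For $p=\infty$,
$$\gamma\asymp\min\{1,(q/n)\log(e+\Lambda n/q)\}.$$
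Given $\kappa\in[0,1]$, put $r_0=\max\{\sqrt\kappa,n^{-1/2}\}$ and
$$\Psi=\frac{r_0}{\sqrt n}+\sqrt{\kappa\,r_0\,\eta(r_0)}+r_0\,\eta(r_0).\tag{1}$$

**Table 1.** Worst-case expected excess regret for $p=\infty$. Every entry is sharp up to an absolute constant.

| Rule | Well-specified | $\kappa_0\le\kappa$ |
|---|---|---|
| Best cost-blind rule | $\gamma$ | $1$ |
| IEO | $1/n+\gamma^2$ | $\Psi+\gamma^2$ |
| Best model-based rule | $1/n+\gamma/\sqrt n$ | $\Psi$ |

## 3 MINIMAX REGRET BOUNDS

Throughout, $n,q\ge1$, $2\le p\le\infty$, $\Lambda\ge1$ and $\kappa\in[0,1]$ are arbitrary, and Assumptions 1 and 2 are in force. Proofs are in Appendix A.

### 3.1 A Lower Bound for All Model-Based Rules

**Theorem 1 (Lower Bound).** There are a model on a finite sample space, with $\Theta$ the open unit ball, and a pointwise strongly convex cost with the following property. For every model-based rule, some admissible $P$ with $\kappa_0\le\kappa$ satisfies
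$$\mathbb P(\mathcal E\ge c_0\Psi)\ge1/7.$$

We draw three consequences, writing $\eta=\eta(r_0)$.

1. If $\kappa\asymp1$, $\Lambda\asymp1$ and $q\le\min\{n,p\}$, then $\Psi\asymp\sqrt{q/n}$. No model-based rule improves on Theorem 1 of ELLZ in this regime.

2. If $\kappa\ge1/n$, then $\Psi=\sqrt{\kappa/n}+\kappa^{3/4}\sqrt\eta+\sqrt\kappa\,\eta$. Theorem 2 of ELLZ shows that the $n^{-1/2}$ term in the regret of IEO vanishes for each fixed regular problem. Uniformly over problems it does not, and its coefficient is at least of order $\sqrt\kappa+\kappa^{3/4}\sqrt{n\eta}$.

3. If $\kappa\le1/n$, then $\Psi\asymp1/n+\eta/\sqrt n$. Decisions outside the model can achieve regret $O(1/n)$ in every dimension (Rakhlin et al., 2012). The term $\eta/\sqrt n$ is therefore a price of acting through the model, and it is paid even when the model contains the optimal decision.

### 3.2 Matching Upper Bounds

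**Theorem 2 (Worst-Case Regret of IEO).** Let $\kappa_0\le\kappa$ and $x\ge1$.

1. With probability at least $1-3e^{-x}$, IEO satisfies $\mathcal E\le Cx(\Psi+\gamma^2)$.
2. If the cost is pointwise strongly convex, the term $\gamma^2$ can be omitted.
3. For $p=\infty$, there is a well-specified problem in which, with probability at least $1/7$, every exact IEO solution has regret at least $c_0\gamma^2$.

The extra term arises because the empirical cost can be flat in a direction in which the expected cost is curved. We remove it by anchoring IEO to a pilot estimate.

We describe the rule for $2n$ observations. This loses nothing: halving the sample changes $\Psi$ and $\gamma$ by at most constant factors, and the bounds are trivial for one observation. On the first $n$ observations, run projected stochastic subgradient descent on $\overline\Omega$ with step sizes $1/k$, and call the last iterate $\tilde w$. With $\hat v$ computed from the other $n$, *anchored IEO* minimizes
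$$\hat v(w_\theta)+C_*\,\eta(r_0)\,\|w_\theta-\tilde w\|.$$

**Theorem 3 (Anchored IEO).** If $\kappa_0\le\kappa$, anchored IEO satisfies $\mathbb E\,\mathcal E\lesssim\Psi$.

The rule uses $\kappa$ only inside a logarithm. Replacing $\eta(r_0)$ by $\eta(n^{-1/2})$ in both the rule and the bound removes this dependence, with the same proof. Theorems 1 and 3 give our main conclusion.

**Corollary 1 (Minimax Rate).**
$$\sup_{c,\{P_\theta\}}\ \inf_{\hat\theta}\ \sup_{P:\,\kappa_0\le\kappa}\mathbb E\,\mathcal E\ \asymp\ \Psi .$$

### 3.3 Smooth Costs

We can also quantify how much smoothness helps. For $\beta\ge2$, let
$$H_\beta(r)=\int_0^r\min\{1,\beta u/2\}\,du\ \asymp\ \min\{r,\beta r^2\}.$$

**Theorem 4 (Smooth Costs).** Restrict to costs whose gradients in $w$ are $\beta$-Lipschitz, and use the penalty $C_*\eta(r_0)H_\beta(\|w_\theta-\tilde w\|)$ in anchored IEO. Then Theorems 1, 2.2 and 3 and Corollary 1 hold with $\Psi$ replaced by
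$$\frac{r_0}{\sqrt n}+\sqrt{\kappa\,\eta(r_0)H_\beta(r_0)}+\eta(r_0)H_\beta(r_0).$$

In particular, smoothness leaves the rate (1) unchanged whenever $\beta\ge1/r_0$.

## 4 WORST-CASE COMPARISON

We now turn to well-specified models, where the asymptotic comparison favors ETO. In this section $p=\infty$, and $P$ ranges over the model. Proofs are in Appendix B.

**Theorem 5 (Three Rates for Correct Models).**

1. (Cost-blind rules) $\displaystyle\sup_{\{P_\theta\}}\inf_{\hat\theta}\sup_{c,P}\mathbb E R(w_{\hat\theta})\asymp\gamma$.
2. (IEO) $\displaystyle\sup_{\{P_\theta\},c,P}\mathbb E R(\hat w^{\rm IEO})\asymp 1/n+\gamma^2$.
3. (All model-based rules) $\displaystyle\sup_{\{P_\theta\},c}\inf_{\hat\theta}\sup_P\mathbb E R(w_{\hat\theta})\asymp 1/n+\gamma/\sqrt n$.

For example, take $q=n^{3/4}$ and $\Lambda=1$. Up to logarithms, the three rates are $n^{-1/4}$, $n^{-1/2}$ and $n^{-3/4}$, while unrestricted decisions achieve $n^{-1}$. The last two rates reach order $1/n$ exactly when $\gamma\lesssim n^{-1/2}$, that is, at roughly $q^2$ observations. The lower bound in part 1 applies to ETO. The matching upper bound uses a minimum distance estimator.

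The separation also holds for the tail difference studied by ELLZ. For a cost-blind rule, let
$$\mathcal D(t)=\mathbb P(R(w_{\hat\theta})\ge t)-\mathbb P(R(\hat w^{\rm IEO})\ge t).$$

**Theorem 6 (Reversal of the Tail Comparison).** There is a model with the following property. For every cost-blind rule, there are a one-dimensional quadratic cost and a distribution $P$ in the model such that
$$\mathcal D(t)\ge1-e^{-n\gamma/64}-2e^{-nt}\qquad\text{for all }0<t\le c_0\gamma .$$

Since $n\gamma\to\infty$ as $n\to\infty$, the difference approaches its largest possible value throughout $1/n\ll t\le c_0\gamma$. Theorem 5 of ELLZ gives $\mathcal D\le o(1)$ for a fixed regular well-specified problem. The two statements are consistent, because our model depends on $n$ and does not satisfy their regularity conditions. Theorem 6 shows that the ordering cannot be extended to the class covered by their generalization bound, whichever cost-blind estimator replaces maximum likelihood.

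## 5 Conclusions and Discussions

We have determined the best uniform guarantee for model-based decisions at every level of misspecification. IEO attains it for pointwise strongly convex costs, and anchored IEO attains it in general. Using the cost during estimation improves the worst-case rate even when the model is correct.

These are worst-case statements. The hard instances depend on $n$ and have nonidentifiable parametrizations, which Assumption 2 permits. The example behind the term $\gamma^2$ also uses exact minimization and a decision dimension exponential in $n\gamma$. We do not know whether IEO pays this term in moderate decision dimension. Corollary 1 has no such restriction.

---

# Supplementary Materials

## A Further Details and Proofs for Section 3

### A.1 Basic Inequalities

Strong convexity gives $R(w)\ge\frac12\|w-w^*\|^2$. It also gives $\langle g,w-w^*\rangle\ge\|w-w^*\|^2$ for every subgradient $g$ of $v(\cdot,P)$ at $w$. Since $\|g\|\le1$,
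$$\tfrac12\|w-w^*\|^2\le R(w)\le\|w-w^*\|\le1.\tag{2}$$

For admissible $Q$, optimality of $w_Q$ gives, as in Appendix A.2 of ELLZ,
$$R(w_Q)\le\int\big(c(w_Q,z)-c(w^*,z)\big)\,d(P-Q)\le2\,d_{\rm TV}(P,Q)\,\|w_Q-w^*\|.\tag{3}$$
Hence $\|w_Q-w_P\|\le4d_{\rm TV}(P,Q)$ and $R(w_Q)\le8d_{\rm TV}(P,Q)^2$. The first bound holds for any two admissible laws, so $\theta\mapsto w_\theta$ is $4D$-Lipschitz.

We prove Theorem 4 together with Theorems 1–3. Write $H=H_\beta$ in the smooth case and $H(r)=r$ otherwise. In both cases $H$ is convex, and for $K\ge1$,
$$\tfrac12rH'(r)\le H(r)\le r,\qquad KH(r)\le H(Kr)\le K^2H(r).\tag{4}$$
Also $H(r)\ge r^2/2$ for $r\le1$. Put
$$\psi(s)=s/\sqrt n+\sqrt{\kappa\,\eta(s)H(s)}+\eta(s)H(s).$$
The target rate in both cases is $\psi(r_0)$.

### A.2 A Deviation Bound

Let $\hat R(w)=\hat v(w)-\hat v(w^*)$. Let $\Pi_t$ be the projection onto the closed ball of radius $t$ around $w^*$. It is 1-Lipschitz and maps $\Omega$ into itself.

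For $\eta\in[1/n,1]$, call a subset $S$ of $\Omega$ within this ball *$(t,\eta)$-simple* if one of the following holds:

- $\eta=1$;
- for every integer $k\ge0$, $S$ can be partitioned into at most $e^{3(k+1)n\eta}$ sets of diameter at most $2^{1-k}t$.

**Lemma 1.** Let $W=\{w_\theta:\theta\in\Theta\}$. If $0<s\le1$ and $t\ge s$, then $\Pi_tW$ is $(t,\eta(s))$-simple.

*Proof.* The volume bound for covering a Euclidean ball gives a partition into at most $(1+2^{k+1})^p$ sets of the required diameter. Covering $\Theta$ by balls of radius $2^{-k}t/(4D)$ gives one into at most $(1+2^{k+3}\Lambda/t)^q$ sets. The logarithms are at most $3(k+1)p$ and $3(k+1)q\log(e\Lambda/s)$, respectively. ∎

**Lemma 2.** Let $S$ be $(t,\eta)$-simple, $1\le x\le n$ and $\nu=\sqrt{x/n}$. With probability at least $1-2e^{-x}$, all $w\in S$ satisfy
$$|\hat R(w)-R(w)|\le C_0\Big(\sqrt{R(w)\,\eta H(t)}+\eta H(t)+t\nu\Big).\tag{5}$$
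If the cost is pointwise strongly convex, then on the same event they also satisfy $\hat R(w)\ge\frac12\|w-w^*\|^2-3t\nu$.

*Proof.* At an interior point, every subgradient of an expectation of uniformly Lipschitz convex functions is the expectation of a measurable selection of their subgradients (Rockafellar and Wets, 1982). Choose $g(z)\in\partial c(w^*,z)$ with $\mathbb E g=0$, and set
$$B_w(z)=c(w,z)-c(w^*,z)-\langle g(z),w-w^*\rangle\ge0.$$
With $P_n$ the empirical measure, we have $PB_w=R(w)$ and $\hat R(w)=P_nB_w+\langle P_ng,w-w^*\rangle$.

Since $\mathbb E\|P_ng\|\le n^{-1/2}$, the bounded differences inequality gives $\|P_ng\|\le3\nu$ with probability at least $1-e^{-x}$. This controls the linear part. It also proves the last assertion, because in that case $B_w\ge\frac12\|w-w^*\|^2$.

Within the ball of radius $t$, the map $w\mapsto B_w(z)$ is Lipschitz with constant $2H'(t)\le4H(t)/t$. Thus $0\le B_w\le4H(t)$, which proves (5) when $\eta=1$.

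Let $\eta<1$. By continuity and a limit over finite subsets of a countable dense set, we may assume $S$ is finite. For $w\in S$, let $w_{(k)}$ be a fixed minimizer of $R$ over the cell of the $k$th partition that contains $w$. Put $w_{(-1)}=w^*$ and $f_k=B_{w_{(k)}}-B_{w_{(k-1)}}$. Then $B_w=\sum_{k\ge0}f_k$, with finitely many nonzero terms, and
$$|f_k|\le m_k:=24\cdot2^{-k}H(t).$$
Nonnegativity of $B$ and the choice of $w_{(k)}$ give
$$Pf_k^2\le m_k\big(R(w_{(k)})+R(w_{(k-1)})\big)\le2m_kR(w).$$

There are at most $e^{6(k+1)n\eta}$ possible functions $f_k$. Apply Bernstein's inequality to each at level $y_k=6(k+1)n\eta+k+2+x$. Outside an event of probability $2\sum_ke^{-k-2-x}\le e^{-x}$, for all $k$ and $w$,
$$|(P_n-P)f_k|\le2\sqrt{m_kR(w)y_k/n}+m_ky_k/n.$$
Since $y_k/n\lesssim(k+1)(\eta+\nu^2)$, summing over $k$ gives
$$|(P_n-P)B_w|\lesssim\sqrt{R(w)H(t)(\eta+\nu^2)}+H(t)(\eta+\nu^2).$$
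The terms involving $\nu$ are $O(t\nu)$, because $R(w)\le t$, $H(t)\le t$ and $\nu\le1$. ∎

### A.3 Proofs of the Upper Bounds

**Proposition 1.** Fix a set $U\subset\Omega$, a point $w^\circ\in U$ and a point $\tilde w$, all nonrandom. Let $1\le x\le n$, $\nu=\sqrt{x/n}$ and
$$r\ge\max\{\nu,\|w^\circ-w^*\|,\|\tilde w-w^*\|\}.$$
Suppose $\Pi_tU$ is $(t,\eta)$-simple for all $t\ge r$. Let $\hat w$ minimize $G(w)=\hat R(w)+\lambda H(\|w-\tilde w\|)$ over $U$ to within $1/n$. Assume one of the following:

- (i) $\lambda=0$, $R(w^\circ)\le r^2$ and $\eta\le r$;
- (ii) $\lambda=0$, $R(w^\circ)\le r^2$ and the cost is pointwise strongly convex;
- (iii) $\lambda=C_*\eta$ and $R(w^\circ)\le r^2+2\eta H(r)$.

Then, with probability at least $1-3e^{-x}$,
$$R(\hat w)-R(w^\circ)\lesssim r\nu+\sqrt{R(w^\circ)\,\eta H(r)}+\eta H(r).$$

*Proof.* Set $C_1=\max\{3,C_0+C_0^2/2\}$, $C_*=8(C_1+1)$, $K=8C_1+16$ and $t=Kr$. Work on the event of Lemma 2 for $S=\Pi_tU$, intersected with the event $\hat R(w^\circ)\le R(w^\circ)+2r\nu$. The latter has probability at least $1-e^{-x}$ by Hoeffding's inequality. As $1/n\le r\nu$,
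$$\max\{G(w^*),G(\hat w)\}\le R(w^\circ)+3r\nu+\lambda H(2r).\tag{6}$$

We first show that $\|\hat w-w^*\|\le t$. Otherwise $w'=\Pi_t\hat w$ lies on the segment from $w^*$ to $\hat w$, at distance $t$ from $w^*$. Since $G$ is convex, $G(w')$ is at most the right side of (6). By (2), (5) and the arithmetic-geometric mean inequality,
$$\hat R(w')\ge t^2/4-C_1tr-C_1\eta H(t).$$
In case (ii), the last term can be omitted by the last assertion of Lemma 2. Moreover, (4) gives $H(\|w'-\tilde w\|)\ge H(t/2)\ge H(t)/4$ and $H(2r)\le H(t)/8$. Therefore
$$t^2/4+\lambda H(t)/8\le R(w^\circ)+3r^2+C_1tr+C_1\eta H(t).$$

In case (i), the last term is at most $C_1tr$. In case (ii), it is absent. In case (iii), $\lambda H(t)/8\ge C_1\eta H(t)+2\eta H(r)$. Each case gives $K^2/4\le2C_1K+4$, which contradicts the choice of $K$.

Hence $\hat w\in S$. Combining (4), (5), (6) and $\hat R(\hat w)\le G(\hat w)$ gives
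$$R(\hat w)-R(w^\circ)\lesssim r\nu+\eta H(r)+\sqrt{R(\hat w)\,\eta H(r)}.$$
If the left side is positive, use $\sqrt{R(\hat w)}\le\sqrt{R(w^\circ)}+\sqrt{R(\hat w)-R(w^\circ)}$ and absorb the resulting term into the left side. ∎

**Proof of Theorems 2.1 and 2.2.** Choose $w^\circ\in W$ with $R(w^\circ)\le\kappa_0+1/n\le2r_0^2$. Then $\|w^\circ-w^*\|\le2r_0$. Let $s=\max\{r_0,\gamma\}$ for part 1 and $s=r_0$ for part 2.

Apply Proposition 1 with $U=W$, $\tilde w=w^*$, $\eta=\eta(s)$ and $r=2\sqrt x\,s$. Lemma 1 gives simplicity. Case (i) applies to part 1 because $\eta(s)\le\gamma\le s$, and case (ii) applies to part 2. We have $H(r)\le4xH(s)$ and
$$\sqrt{R(w^\circ)\eta H(s)}\le\sqrt{\kappa\eta H(s)}+1/n+\eta H(s).$$
Thus $\mathcal E\lesssim x\psi(s)$. For $x>n$ this is trivial, since $\mathcal E\le1$ and $\psi(s)\ge1/n$. Finally, if $s=\gamma>r_0$, then $\psi(s)\le3\gamma^2$. ∎

**Proof of Theorem 3.** We recall the standard analysis of the pilot (Nemirovski et al., 2009). Extend each cost to a convex 1-Lipschitz function on the whole space. Let $\tilde w_{k+1}$ be the projection of $\tilde w_k-g_k/k$ onto $\overline\Omega$, where $g_k$ is a subgradient of the $k$th cost at $\tilde w_k$. By strong convexity, $e_k=\mathbb E\|\tilde w_k-w^*\|^2$ satisfies
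$$e_{k+1}\le(1-2/k)e_k+k^{-2}.$$
Induction gives $e_{k+1}\le1/k$. Hence $\tilde w=\tilde w_{n+1}$ satisfies
$$\mathbb E\|\tilde w-w^*\|^2\le1/n.\tag{7}$$

Condition on the pilot and put $\zeta=\|\tilde w-w^*\|/r_0$. Apply case (iii) with $U=W$, the same $w^\circ$ as above, $\eta=\eta(r_0)$ and $r=(2\sqrt x+\zeta)r_0$. The preceding calculation gives $\mathcal E\lesssim(x+\zeta^2)\psi(r_0)$ with conditional probability at least $1-3e^{-x}$, for every $x\ge1$. Integrate over $x$ and use $\mathbb E\zeta^2\le1$. ∎

### A.4 Tools for the Lower Bounds

Our examples have $\rho=1$ and $L\le5$. Rescaling to $L=1$ divides all regrets by $L^2$ and changes neither $\beta$ nor $\Lambda$, so we work with the unscaled examples.

For $d\ge1$ and $M=\lceil e^{d/8}\rceil\ge2$, there are vectors
$$u_1,\dots,u_M\in\{\pm d^{-1/2}\}^d\quad\text{with}\quad\langle u_j,u_k\rangle\le1/2\ \text{ for }j\ne k.\tag{8}$$
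They can be chosen greedily, since by Hoeffding's inequality each vector excludes at most a fraction $e^{-d/8}$ of the cube.

For $0\le\mu\le d^{-1/2}$, let $X_{j,\mu}$ be the law that gives mass $(1\pm\mu d\,u_{ji})/(2d)$ to the signed coordinate vector $\pm\mathbf e_i$. Its mean is $\mu u_j$. Write $X_0$ for the uniform law obtained at $\mu=0$. Direct calculation gives
$$\chi^2(X_{j,\mu}\|X_0)=\mu^2d,\qquad d_{\rm TV}(X_{j,\mu},X_{j,\mu'})=|\mu-\mu'|\sqrt d/2.\tag{9}$$

**Lemma 3 (Testing).** Let $M=\lceil e^{d/8}\rceil$, and suppose $\log(1+\chi^2(P_j\|P_0))\le d/(16n)$ for $1\le j\le M$. For every estimator $\hat\jmath$ based on $n$ observations, some $j$ satisfies $P_j^n(\hat\jmath=j)\le M^{-1/4}\le6/7$.

*Proof.* Cauchy–Schwarz gives $P_j^n(\hat\jmath=j)^2\le e^{d/16}P_0^n(\hat\jmath=j)$. Choose $j$ with $P_0^n(\hat\jmath=j)\le1/M$. ∎

**Lemma 4 (Building a Model).** Let $0<s\le1$, $0<l\le\sqrt s/8$ and $2\le M\le2e^{n\eta(s)/2}$. For $1\le j\le M$, let $(Q_{j,\tau})_{0\le\tau\le l}$ be a path of distributions that is 1-Lipschitz in total variation. Suppose the paths share their endpoint at $\tau=l$. Then their union is the set of distributions of a model on the open unit ball of $\mathbb R^q$ that satisfies Assumption 2.

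*Proof.* By volume, a maximal $(2l/\Lambda)$-separated subset of the ball has at least
$$(4\Lambda/\sqrt s)^q\ge2(e\Lambda/s)^{q/2}\ge M$$
points. Choose $\theta_1,\dots,\theta_M$ among them. Set $P_\theta=Q_{j,\Lambda\|\theta-\theta_j\|}$ if $\|\theta-\theta_j\|<l/\Lambda$, and let $P_\theta$ be the common endpoint otherwise.

The small balls are disjoint and the definitions agree on their boundaries. The map is therefore $\Lambda$-Lipschitz along every segment. A segment from $\theta_j$ to another center traverses all of path $j$. ∎

### A.5 Proofs of the Lower Bounds

**Proof of Theorem 1.** Put $s=r_0$ and $d=\max\{1,\lfloor n\eta(s)\rfloor-1\}$. Then $n\eta(s)/3\le d\le n\eta(s)$ and $d+1\le p$. Take the vectors (8). With $\alpha=1/80$, set
$$a=\alpha r_0,\quad\mu=\frac{\alpha}{\sqrt n},\quad\epsilon=\frac{\alpha\kappa}{H(r_0)},\quad\Delta=\alpha\Big(\sqrt{\frac{\epsilon d}{n}}+\frac dn\Big),\quad b=\frac{\sqrt s}{16}.$$
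Since $H(r_0)\ge\kappa/2$ and $d\le n$, both $\epsilon$ and $\Delta$ are at most $2\alpha$.

*The cost.* A decision is a pair $(y,w)$ in the open ball of radius 2 in $\mathbb R\times\mathbb R^d$. An observation is $(\xi_0,\xi,V)$, where $\xi_0\in\{0,1\}$, $\xi$ is one of $0,\pm\mathbf e_i,u_j$, and $V\subset\{1,\dots,M\}$. Define
$$K_V=\{w:\langle u_k,w\rangle\le a/2\text{ for all }k\in V\},$$
$$c=\tfrac12y^2-\xi_0y+\tfrac12\|w\|^2-\langle\xi,w\rangle+H\big(\operatorname{dist}(w,K_V)\big).$$
This cost is pointwise 1-strongly convex and 5-Lipschitz. In the smooth case, its last term is a Moreau envelope of the distance function and has a $(\beta/2)$-Lipschitz gradient. The whole gradient is then $\beta$-Lipschitz.

The last term is minimized at $w=0$. Hence under any distribution the unconstrained optimum has $|y|\le1$ and $\|w\|\le1$, and every distribution is admissible.

By (8), $au_k\in K_V$ when $k\notin V$, and $au_k/2\in K_V$ always. Therefore
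$$\operatorname{dist}(au_k,K_V)=(a/2)\,\mathbf 1\{k\in V\}.\tag{10}$$

*The possible truths.* Under $P_j$, let $\xi_0=0$ and $\xi\sim X_{j,\mu}$. Independently of $\xi$ and of each other, the index $j$ belongs to $V$ with probability $\epsilon$, and each other index with probability $\epsilon+\Delta$. Define $P_0$ in the same way, with $\xi\sim X_0$ and all inclusion probabilities equal to $\epsilon+\Delta$.

We have $\Delta^2\le2\alpha^2(d/n)(\epsilon+d/n)\le2\alpha(d/n)(\epsilon+\Delta)$. Hence
$$\log\big(1+\chi^2(P_j\|P_0)\big)\le\mu^2d+\frac{\Delta^2}{(\epsilon+\Delta)(1-\epsilon-\Delta)}\le\frac{5\alpha d}{n}=\frac{d}{16n}.\tag{11}$$

Up to an additive constant, the expected cost under $P_j$ is
$$F_j(y,w)=\tfrac12y^2+\tfrac12\|w-\mu u_j\|^2+\mathbb E\,H(\operatorname{dist}(w,K_V))\ge0.$$
Using (10), $0\le a-\mu\le\alpha\sqrt\kappa$ and $H(a/2)\le\alpha H(r_0)/2$, we get
$$F_j(0,au_j)=\tfrac12(a-\mu)^2+\epsilon H(a/2)\le\alpha^2\kappa.\tag{12}$$
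For $k\ne j$ and every $y$,
$$F_j(y,au_k)-F_j(0,au_j)\ge\Gamma:=a\mu/2+\Delta H(a/2).\tag{13}$$
Since $H(a/2)\ge\alpha^2H(r_0)/4$ and $d/n\ge\eta(r_0)/3$, we have $\Gamma\gtrsim\psi(r_0)$. We also have
$$\alpha^2\kappa+\Gamma\le3\alpha^2s\le b^2/2.\tag{14}$$

*The model.* Let $Q_0$ be the point mass at $(0,0,\varnothing)$. Obtain $Q_j$ from it by setting $\xi=u_j$ with probability $a$. The two properties we need are
$$\text{the optimal decision under }Q_j\text{ is }(0,au_j),\qquad d_{\rm TV}(Q_j,Q_0)\le b.\tag{15}$$

Path $j$ starts at $Q_j$ and has two stages, each of length $b$. First raise the probability of $\xi_0=1$ from $0$ to $b$, keeping $\xi_0$ independent of $(\xi,V)$. Then move the law of $(\xi,V)$ linearly to its law under $Q_0$. Lemma 4 with $l=2b$ turns these paths into a model.

The cost separates in $y$ and $w$. So every decision of the model either equals $(y,au_k)$ for some $k$ and some $0\le y<b$, or has $y=b$. By (12), $\kappa_0\le\kappa$ under every $P_j$.

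*Conclusion.* Given a model-based rule, set $\hat\jmath=k$ if it returns $(y,au_k)$ with $y<b$, and $\hat\jmath=0$ otherwise. Under $P_j$, the event $\hat\jmath\ne j$ implies $\mathcal E\ge\Gamma$. This follows from (13) when $y<b$, and from (12) and (14) when $y=b$. By (11) and Lemma 3, this event has probability at least $1/7$ for some $j$. ∎

The proofs of Theorems 1, 2.2 and 3 covered both choices of $H$, so Theorem 4 is also proved.

**Proof of Theorem 2.3.** We adapt the unobserved-coordinate example of Shalev-Shwartz et al. (2009). Put $\pi=\gamma/4$, $a=\gamma/8$ and $M=\lceil e^{n\gamma/2}\rceil$. On the open ball of radius $\pi$ in $\mathbb R^M$, let
$$c(w,(\xi,V))=\frac1{2\pi}\sum_{k\in V}w_k^2-\langle\xi,w\rangle,\qquad\|\xi\|\le1.$$
This cost is convex and 2-Lipschitz. Under all distributions below, $V$ is independent of $\xi$ and contains each index independently with probability $\pi$. The expected cost is then $\frac12\|w\|^2-\langle\mathbb E\xi,w\rangle$.

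Under $P$, let $\xi=\sigma M^{-1/2}(1,\dots,1)$ for a uniform sign $\sigma$. At time $\tau\in[0,a]$, path $j$ replaces $\xi$ by $\mathbf e_j$ with probability $a-\tau$. Lemma 4 with $s=\gamma$ gives a model that contains $P$. Its decisions are $t\mathbf e_j$ for $0\le t\le a$ and $j\le M$, and $w^*=0$.

Let $N_j$ count the sampled sets $V$ that contain $j$, and let $\bar\sigma$ be the average sign. Then
$$\hat v(t\mathbf e_j)=\frac{N_jt^2}{2\pi n}-\frac{t\bar\sigma}{\sqrt M}.$$
Since $(1-\pi)^n\ge e^{-2\pi n}\ge1/M$, some $N_j$ is zero with probability at least $1-1/e$. Independently, $\bar\sigma>0$ with probability at least $1/4$. Both events hold with probability at least $1/7$.

On their intersection, the minimum is $-a\bar\sigma/\sqrt M$ and is attained only at points with $t=a$. Every IEO solution then has regret $a^2/2=\gamma^2/128$. ∎

## B Further Details and Proofs for Section 4

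**Proof of Theorem 6.** Put $d=\lfloor n\gamma\rfloor\ge n\gamma/2$ and $\mu=1/(4\sqrt n)$, and take the vectors (8). By (9), the path from $X_{j,\mu}$ to $X_0$ has length $\mu\sqrt d/2\le\sqrt\gamma/8$. Lemma 4 with $s=\gamma$ gives the model $\{X_{k,m}:k\le M,\ 0\le m\le\mu\}$.

Given a cost-blind rule, set $\hat\jmath=k$ if it fits $X_{k,m}$ with $m>0$, and $\hat\jmath=0$ otherwise. By Lemma 3, there is $j$ such that under $P=X_{j,\mu}$,
$$\mathbb P(\hat\jmath\ne j)\ge1-M^{-1/4}\ge\max\{1/7,\ 1-e^{-n\gamma/64}\}.\tag{16}$$

On $\Omega=(-2,2)$, take the cost $\frac12(w-Y)^2$, where $Y=\sqrt d\,\langle u_j,\xi\rangle\in\{\pm1\}$. The optimal decision under $X_{k,m}$ is $m\sqrt d\,\langle u_j,u_k\rangle$, and $w^*=\mu\sqrt d$. When $\hat\jmath\ne j$, the returned decision is at most $w^*/2$. Its regret is then at least $\mu^2d/8\ge\gamma/256$.

The decisions of the model form a compact interval containing $w^*$. IEO projects the sample mean $\bar Y$ onto this interval, so its regret is at most $\frac12(\bar Y-w^*)^2$. By Hoeffding's inequality, this is at least $t$ with probability at most $2e^{-nt}$. Rescaling to $L=1$ only decreases this probability. ∎

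**Proof of Theorem 5.** Partition $\Theta$ into $N\le(1+4\Lambda/\gamma)^q$ cells of diameter at most $\gamma/D$. Each cell has total variation diameter at most $\gamma$. If $\gamma<1$, then $n\gamma=q\log(e\Lambda/\gamma)$, so $\log N\le3n\gamma$.

*Part 1.* The lower bound follows from (16) and the regret bound after it.

For the upper bound, assume $\gamma<1$, since otherwise (2) suffices. We use the estimator of Yatracos (1985). Choose one distribution from each cell, with densities $f_1,\dots,f_N$ relative to a common measure. Let $\|\cdot\|_{\mathcal A}$ denote the largest absolute mass on the sets $\{f_j>f_k\}$. On differences of representatives, this equals the total variation distance.

Let $P_{\hat\theta}$ be the representative closest to $P_n$ in $\|\cdot\|_{\mathcal A}$. The triangle inequality gives
$$d_{\rm TV}(P_{\hat\theta},P)\le3\gamma+2\|P_n-P\|_{\mathcal A}.$$
Hoeffding's inequality and a union bound give $\mathbb E\|P_n-P\|_{\mathcal A}^2\lesssim(1+\log N)/n\lesssim\gamma$. Now use $R(w_{\hat\theta})\le8d_{\rm TV}(P_{\hat\theta},P)^2$.

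*Part 3, lower bound.* Repeat the proof of Theorem 1 with $\kappa=0$, $H(r)=r$ and $s=\gamma$. Then
$$a=\mu,\qquad\epsilon=0,\qquad\Delta=\alpha d/n,\qquad\gamma/3\le d/n\le\gamma.$$
Thus $\Gamma\asymp1/n+\gamma/\sqrt n$. Also $\Gamma\le\alpha^2\gamma$, so (14) holds.

This time take $Q_j=P_j$ for $0\le j\le M$. By (12), the optimum under $P_j$ is $(0,au_j)$. By (9),
$$d_{\rm TV}(P_j,P_0)\le\mu\sqrt d/2+\Delta\le\tfrac32\alpha\sqrt\gamma\le b.$$
So (15) holds, the model contains every $P_j$, and the rest of the proof is unchanged.

*Part 3, upper bound.* Use $2n$ observations as in Section 3.2, and condition on the pilot $\tilde w$. In each cell, choose a parameter whose decision is closest to $\tilde w$, up to an error of $n^{-1/2}$. Let $U$ be the set of these decisions. Since $|U|\le N$, every $\Pi_tU$ is $(t,\gamma)$-simple. Let $\hat w$ minimize $\hat v(w)+C_*\gamma\|w-\tilde w\|$ over $U$.

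Let $w^\circ\in U$ come from the cell of the true parameter, and put $r=2\|\tilde w-w^*\|+\nu$. By construction $\|w^\circ-w^*\|\le r$, so (3) gives $R(w^\circ)\le2\gamma r$. Case (iii) of Proposition 1 yields
$$R(\hat w)\lesssim r(\nu+\gamma)$$
with conditional probability at least $1-3e^{-x}$. The bound is trivial for $x>n$. Integrating and using (7) gives $\mathbb ER(\hat w)\lesssim1/n+\gamma/\sqrt n$.

*Part 2.* The lower bound follows from part 3 and Theorem 2.3. For the upper bound, apply Theorem 2.1 with $\kappa=0$, so that $\Psi=1/n+r_0\eta(r_0)$. If $\gamma\le r_0$, then $\eta(r_0)\le\gamma\le r_0$ and $\Psi\le2/n$. If $\gamma>r_0$, then $r_0\eta(r_0)\le\gamma^2$, because $r\eta(r)$ is nondecreasing on $(0,1]$. ∎

**The remaining entry of Table 1.** Let $P_\theta$ be the Bernoulli law with mean $(1+\theta_1)/2$, for $\theta$ in the open unit ball, and let $P$ be the point mass at $2$. On $\Omega=(0,1)$, consider the two costs $\frac12(w-f(z))^2$ with $f(0)=0$, $f(1)=1$ and $f(2)\in\{1/4,3/4\}$.

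Both costs have $\kappa_0=0$, and a cost-blind rule returns a decision with the same law under both. Its two expected regrets therefore average at least $1/32$. The matching upper bound is (2). ∎
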